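\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\eps}{\varepsilon}

\title{A dissipativity characterization of pattern preservation\\ in finite to infinite-horizon optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the \emph{pattern-preserving property}, which asks that weak$^\star$ limits of minimizing sequences of finite-horizon control problems be optimal on the infinite horizon. We consider feasible control-affine problems whose running cost is lower semicontinuous, convex in the control, and bounded below by an integrable function of time. We show that the property is \emph{equivalent} to a dissipativity condition: two time-dependent storage functions must be separated, on a large sphere, by more than the limit of the optimal values. On each bounded set of states they can be chosen polynomial. This contains the sufficient condition of Della Rossa, Freddi and Alves Lima, without its splitting, feedback and higher integrability hypotheses. Under a growth condition in the control, the best separation also gives the exact robustness margin of the property under nonnegative perturbations of the state cost. Examples include pattern-preserving problems that are not equi-coercive.
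\end{abstract}

\section{Introduction}

An optimal control problem on $[0,\infty)$ is often approached by solving it on $[0,T]$ and letting $T$ grow. The procedure is classical for the linear-quadratic regulator. It is also attractive for nonlinear problems, because a bang-bang or singular structure is easier to identify when a terminal condition on the costate is available. Della Rossa and Freddi~\cite{DF} formalized its validity as the \emph{pattern-preserving property}: whenever asymptotically optimal finite-horizon controls converge, their limit solves the infinite-horizon problem.

In~\cite{DF} the property is derived from equi-coercivity and $\Gamma$-convergence. Della Rossa, Freddi and Alves Lima~\cite[Theorem~3.3]{DFL} then proved it for control-affine systems that are dissipative with respect to the running cost, with a \emph{coercive} storage function. Besides convexity in the control and an integrable lower bound, their theorem requires a splitting of the cost, a feedback along which one part of the cost is integrable, and higher integrability of the coefficients. They show that their condition is not necessary~\cite[Example~4.2]{DFL}, and propose enlarging the class of systems covered. The related limit of the optimal values was studied by Motta and Sartori~\cite{MS}, for dynamics with linear growth in the state. In all these results, bounds on the cost and on the control imply bounds on the state over compact time intervals.

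A separate line of research shows that certificates of Lyapunov type are often necessary as well as sufficient. This is the case for storage functions~\cite{W72}, for smooth Hamilton--Jacobi subsolutions~\cite{FV,V}, for Lyapunov functions certifying forward completeness~\cite{AS}, and for barrier certificates~\cite{PR}. To the best of our knowledge, no such converse is available for pattern preservation.

In this paper we provide one, for feasible problems, keeping from~\cite{DFL} only the basic Carath\'eodory--Lipschitz conditions and the semicontinuity, convexity and lower bound of the cost. Instead of one coercive storage function we use two storage functions. The first measures the cost of reaching a distant state, and the second the cost of continuing from it. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item Pattern preservation holds \emph{if and only if} the two functions can be separated by more than the limit of the optimal values. On every bounded set of states polynomials suffice, even with state constraints and data that are only measurable in time (Theorem~\ref{thm:main}).
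\item We obtain a time-independent criterion that strictly contains \cite[Theorem~3.3]{DFL} and allows trajectories to blow up at finite cost (Corollary~\ref{cor:simple}).
\item Under a growth condition in the control, we compute exactly how much state cost can be added before the property is lost. It follows that equi-coercivity corresponds to an infinite margin (Theorem~\ref{thm:margin}).
\end{itemize}

Section~\ref{sec:prel} describes the problems and collects preliminary results. Section~\ref{sec:main} contains the main theorems and their proofs. Section~\ref{sec:ex} presents examples and an application to quadratic regulators, and Section~\ref{sec:concl} gives some final comments.

\medskip\noindent
\textbf{Notation:} We write $|\cdot|$ for the Euclidean and the induced matrix norm, $B_R=\{x\in\R^n:|x|\le R\}$, and $s_+=\max\{s,0\}$. The exponent conjugate to $p$ is $p'$, and $\inf\varnothing=+\infty$. The function $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere, while $\mathbf 1_A$ equals $1$ on $A$ and $0$ elsewhere. A function is \emph{coercive} if its sublevel sets are bounded. A \emph{normal convex integrand} is a Lebesgue$\otimes$Borel measurable function $r(t,x,u)$ with values in $(-\infty,+\infty]$ which, for a.a.\ $t$, is lower semicontinuous in $(x,u)$ and convex in $u$.

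\section{Preliminaries: pattern preservation and escaping trajectories}\label{sec:prel}

\subsection{Control problems with increasing horizon}

Fix $p\in(1,\infty]$ and $x_0\in\R^n$. Let $\cU=L^p((0,\infty),\R^m)$, with weak$^\star$ convergence denoted by $u_k\to u$. Since $p'<\infty$, bounded sequences in $\cU$ have convergent subsequences. The state equation is
\begin{equation}\label{eq:ode}
x'=f(t,x,u):=a(t,x)+b(t,x)u .
\end{equation}

\begin{assumption}\label{A1}
The maps $a,b$ are measurable in $t$. For every closed ball $H\subset\R^n$ there are $\alpha_H\in L^1_\loc([0,\infty))$ and $\beta_H\in L^{p'}_\loc([0,\infty))$ which, for a.a.\ $t$, bound both the supremum norm and the Lipschitz constant on $H$ of $a(t,\cdot)$ and $b(t,\cdot)$, respectively.
\end{assumption}

This is equivalent to \cite[Assumption~1]{DFL}. Each $u\in\cU$ then generates a unique maximal solution $x^u:[0,\tau(u))\to\R^n$ with $x^u(0)=x_0$, and $x^u$ is unbounded if $\tau(u)<\infty$; see \cite[Section~I.5]{H}.

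\begin{assumption}\label{A2}
The running cost $\ell$ is a normal convex integrand, and $\ell(t,x,u)\ge-\gamma(t)$ for some nonnegative $\gamma\in L^1(0,\infty)$.
\end{assumption}

Closed state constraints and closed convex control constraints can be included in $\ell$. For $T\in(0,\infty]$ we set
\[
J_T(u)=\int_0^T\ell(t,x^u(t),u(t))\,dt
\]
if $\tau(u)>T$ or $\tau(u)=\infty$, and $J_T(u)=+\infty$ otherwise. Let $V_T=\inf_\cU J_T$.

Replacing $\ell$ by $\ell+\gamma$ adds to $J_T$ a constant that converges as $T\to\infty$, and so has no effect on pattern preservation. \emph{From now on we therefore suppose $\ell\ge0$}, and all values and dissipation inequalities refer to this normalized cost. Then $J_T$ is nondecreasing in $T$, and
\[
V_*:=\lim_{T\to\infty}V_T\le V_\infty .
\]

\begin{definition}[Pattern preservation, \cite{DF,DFL}]\label{def:pp}
Let $0<T_k\to\infty$. A sequence $(u_k)$ in $\cU$ is \emph{minimizing} if $\liminf_kJ_{T_k}(u_k)=V_*$. The problem is \emph{$(T_k)$-pattern preserving} if $J_\infty(u)=V_\infty$ whenever a minimizing sequence converges to $u$.
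\end{definition}

\begin{remark}[Piecewise formulation]
The original definition concerns controls that equal $\sum_{j=1}^Nu_j^k\mathbf 1_{I_j^k}$ on $[0,T_k]$, where the pieces $u^k_j$ and the endpoints of the intervals $I^k_j$ converge. It is equivalent to the one above \cite[Remark~2.4]{DFL}. Indeed, $\varphi\mathbf 1_{I^k_j}$ converges strongly in $L^{p'}$ for each $\varphi\in L^{p'}$, so these sums converge in $\cU$ to the limiting pattern. The modification of controls and states after time $T_k$ used in \cite{DFL} is immaterial as well \cite[Proposition~2.12]{DFL}. Note that the definition involves all minimizing sequences, and not only exact minimizers.
\end{remark}

If $V_\infty=+\infty$, the property holds trivially. We exclude this case.

\begin{assumption}\label{A3}
$V_\infty<\infty$.
\end{assumption}

Assumptions \ref{A1}--\ref{A3} are in force throughout. To treat all exponents together, for $\rho\in(0,\infty)$ and $u\in\R^m$ we put
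\[
\omega_\rho(u)=\begin{cases}|u|^p/\rho^p&\text{if }p<\infty,\\ \chi_{[0,\rho]}(|u|)&\text{if }p=\infty.\end{cases}
\]
Thus a control satisfies $\|u\|_p\le\rho$ if and only if $\int_0^\infty\omega_\rho(u)\,dt\le1$. Some results, but not the main theorem, use the \emph{growth condition}
\begin{equation}\label{eq:growth}
\ell(t,x,u)\ge\omega_{\rho_0}(u)\quad\text{for some }\rho_0\in(0,\infty).
\end{equation}

\subsection{Convergence of solutions}

We use two classical facts, for $T<\infty$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} If $r\ge0$ is a normal convex integrand, and $y_k$ tends to $y$ strongly and $u_k$ tends to $u$ weakly in $L^1(0,T)$, then $\int_0^Tr(t,y,u)\,dt\le\liminf_k\int_0^Tr(t,y_k,u_k)\,dt$; see \cite{I}.
\item\label{F2} If $F(t,w)$ is Lebesgue$\otimes$Borel measurable, and $F(t,\cdot)$ is lower semicontinuous on $\R^d$ and attains a finite minimum for a.a.\ $t$, then this minimum is measurable in $t$ and is attained at a measurable $w(t)$; see \cite[Corollary~14.34 and Theorem~14.37]{RW}.
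\end{enumerate}
The next two lemmas are of a standard type. We prove them in the form needed here.

\begin{lemma}\label{lem:cont}
Let $u_k\to u$ and $T<\tau(u)$. Then $\tau(u_k)>T$ for large $k$, $x^{u_k}\to x^u$ uniformly on $[0,T]$, and $J_T(u)\le\liminf_kJ_T(u_k)$.
\end{lemma}

\begin{proof}
Let $H$ be a closed ball containing the $1$-neighborhood of $x^u([0,T])$. The functions $e_k(t)=\int_0^tb(s,x^u)(u_k-u)\,ds$ tend to $0$ pointwise. They are equicontinuous by H\"older's inequality, since $p'<\infty$, so they tend to $0$ uniformly on $[0,T]$. As long as $t\le T$ and $x^{u_k}$ stays in $H$, Gronwall's lemma gives
\[
|x^{u_k}(t)-x^u(t)|\le\max_{[0,T]}|e_k|\,\exp\int_0^T(\alpha_H+\beta_H|u_k|)\,ds .
\]
The right-hand side tends to $0$. Hence, for large $k$, the solution stays in $H$ up to time $T$, and the convergence is uniform. The last claim follows from \ref{F1}.
\end{proof}

\begin{lemma}\label{lem:closure}
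Let $H$ be a closed ball and $u_k\to u$. Let $y_k:[0,T]\to H$ be measurable and $x_k:[0,T]\to\R^n$ absolutely continuous, with
\[
|x_k(0)-x_0|+\int_0^T\big(|x_k-y_k|+|x_k'-f(t,y_k,u_k)|\big)\,dt\to0 .
\]
Then $\tau(u)>T$, $x_k\to x^u$ uniformly on $[0,T]$, and $y_k\to x^u$ in $L^1(0,T)$.
\end{lemma}

\begin{proof}
The functions $z_k(t)=x_0+\int_0^tf(s,y_k,u_k)\,ds$ are equicontinuous by H\"older's inequality, and $z_k-x_k\to0$ uniformly. Every subsequence therefore has a further subsequence along which $x_k$ tends uniformly to some $x$, and $y_k\to x$ in $L^1$ and a.e. By dominated convergence, $a(\cdot,y_k)\to a(\cdot,x)$ in $L^1$ and $b(\cdot,y_k)\to b(\cdot,x)$ in $L^{p'}$. Passing to the limit in the definition of $z_k$ shows that $x$ solves \eqref{eq:ode} on $[0,T]$ with $x(0)=x_0$. By uniqueness, $\tau(u)>T$ and $x=x^u$.
\end{proof}

\subsection{The cost of escaping}

For $0<\theta\le T<\infty$ and $R>|x_0|$, consider the controls that reach the sphere $\partial B_R$ by time $\theta$ and whose trajectory exists up to time $T$:
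\[
\cU_{T,R}(\theta)=\Big\{u\in\cU:\ \tau(u)>T,\ \max_{[0,\theta]}|x^u|\ge R\Big\}.
\]
For $\rho\in(0,\infty]$ define
\[
E_{T,R}(\theta,\rho)=\inf\{J_T(u):u\in\cU_{T,R}(\theta),\ \|u\|_p\le\rho\},\qquad
E(\theta,\rho)=\sup_{T,R}E_{T,R}(\theta,\rho),
\]
and write $E(\theta)=E(\theta,\infty)$. The quantity $E_{T,R}$ is nondecreasing in $T$ and $R$. Since $E_{T,R}\ge V_T$, we always have $E\ge V_*$.

\begin{lemma}\label{lem:escape}
Let $\theta,\rho\in(0,\infty)$, $C\in\R$ and $0<T_k\to\infty$. Then $E(\theta,\rho)\le C$ if and only if there are controls $u_k\to u$ with
\begin{equation}\label{eq:escape}
\|u_k\|_p\le\rho,\qquad\limsup_kJ_{T_k}(u_k)\le C,\qquad\tau(u)\le\theta .
\end{equation}
Under \eqref{eq:growth}, the same is true for $\rho=\infty$.
\end{lemma}

\begin{proof}
Suppose $E(\theta,\rho)\le C$. For each large integer $i$, choose $v_i\in\cU_{i,i}(\theta)$ vanishing after time $i$, with $\|v_i\|_p\le\rho$ and $J_i(v_i)\le C+1/i$. The sequence is bounded, by \eqref{eq:growth} if $\rho=\infty$. Extract a convergent subsequence $u_k=v_{i_k}\to u$ with $i_k\ge T_k$. Then $J_{T_k}(u_k)\le C+1/i_k$. Since $\max_{[0,\theta]}|x^{u_k}|\to\infty$, Lemma~\ref{lem:cont} forces $\tau(u)\le\theta$.

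Conversely, assume \eqref{eq:escape} and fix $T,R$. There is $t<\tau(u)$ with $|x^u(t)|>R$. For large $k$ we have $\tau(u_k)>T_k\ge T$ and, by Lemma~\ref{lem:cont}, $|x^{u_k}(t)|>R$. Thus $E_{T,R}(\theta,\rho)\le J_{T_k}(u_k)$ for large $k$, which gives $E(\theta,\rho)\le C$.
\end{proof}

\section{Pairs of storage functions and pattern-preserving property}\label{sec:main}

In this section we relate the cost of escaping to dissipativity. Let the \emph{supply} $r\ge0$ be a normal convex integrand. We call $\Phi:[0,T]\times\R^n\to\R$ a \emph{storage function} for $r$ if
\begin{equation}\label{eq:diss}
\Phi(t_2,x(t_2))-\Phi(t_1,x(t_1))\le\int_{t_1}^{t_2}r(t,x(t),u(t))\,dt
\end{equation}
for every $u\in\cU$ and every solution $x$ of \eqref{eq:ode} on an interval $[t_1,t_2]\subset[0,T]$. No sign or regularity is imposed on $\Phi$.

\begin{definition}[Barriers]\label{def:barrier}
Let $\theta>0$ and $c\in\R$. Given $R>0$, write $\Sigma=[0,\theta]\times\partial B_R$.
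\begin{enumerate}[leftmargin=*]
\item A \emph{$\theta$-barrier of height $c$} for $r$ consists of numbers $T\ge\theta$, $R>|x_0|$ and two storage functions $S$ and $-W$ on $[0,T]\times\R^n$ such that
\[
S(0,x_0)\le0,\qquad W(T,\cdot)\le0,\qquad S+W\ge c\ \text{ on }\Sigma .
\]
\item A \emph{polynomial $\theta$-barrier of height $c$} for $r$ consists of numbers $T\ge\theta$, $R>|x_0|$ and, for every closed ball $H\supset B_R$, two polynomials $S,W$ in $(t,x)$ and a nonnegative $\mu\in L^1(0,T)$ such that
\[
S(0,x_0)\le0,\qquad W(T,\cdot)\le0\ \text{ on }H,\qquad S+W\ge c+\|\mu\|_1\ \text{ on }\Sigma,
\]
and both $\Phi=S$ and $\Phi=-W$ satisfy
\begin{equation}\label{eq:diff}
\partial_t\Phi(t,x)+\langle\nabla_x\Phi(t,x),f(t,x,u)\rangle\le r(t,x,u)+\mu(t)
\end{equation}
for a.a.\ $t\in(0,T)$ and all $(x,u)\in H\times\R^m$.
\end{enumerate}
\end{definition}

In the second case $S,W,\mu$ may depend on $H$, while $T,R,c$ may not.

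\begin{remark}[Origin of the ingredients]
The construction of storage functions as forward and backward value functions is due to Willems~\cite{W72}, who also studied the gap between the extremal ones in the linear-quadratic case~\cite{W71}. The representation of optimal values by smooth subsolutions goes back to convex duality~\cite{FV,V}, and polynomial versions appear in~\cite{LHPT,OT}. Proposition~\ref{prop:dual} below is a statement of this kind, proved directly because our data are measurable in time and extended-valued. Recovering compactness from a strict inequality with a value ``at infinity'' is familiar from the work of Lions~\cite{L}.
\end{remark}

We can now state the main result.

\begin{thm}[Characterization of pattern preservation]\label{thm:main}
Under Assumptions \ref{A1}--\ref{A3}, the following are equivalent.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The problem is $(T_k)$-pattern preserving for some $0<T_k\to\infty$.
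\item The problem is $(T_k)$-pattern preserving for every $0<T_k\to\infty$.
\item $E(\theta,\rho)>V_*$ for all $\theta,\rho\in(0,\infty)$.
\item For all $\theta,\rho\in(0,\infty)$ there is $\delta>0$ such that the supply $\ell+\delta\omega_\rho$ admits a $\theta$-barrier of height greater than $V_*+\delta$.
\item Statement {\rm(iv)} holds with polynomial $\theta$-barriers.
\end{enumerate}
In this case, if a minimizing sequence $(u_k)$ converges to $u$, then $J_\infty(u)=V_*=V_\infty$ and $x^{u_k}\to x^u$ uniformly on compact subsets of $[0,\infty)$.
\end{thm}

We may therefore speak of \emph{pattern-preserving} problems without mentioning $(T_k)$. The next criteria are convenient in applications.

\begin{cor}\label{cor:simple}
Under Assumptions \ref{A1} and \ref{A2}, each of the following conditions implies pattern preservation.
\begin{enumerate}[label={\rm(\Alph*)},leftmargin=*]
\item There are $S,W:\R^n\to\R$ with $S+W$ coercive, a nonnegative $\nu\in L^1_\loc([0,\infty))$, and constants $\eps>0$, $w\in\R$, such that $\ell(t,x,u)\ge\eps$ whenever $W(x)>w$, and
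\begin{align*}
S(x^u(t_1))&\le S(x_0)+\int_0^{t_1}\big(\ell(t,x^u,u)+\nu\big)\,dt,\\
W(x^u(t_1))&\le W(x^u(t_2))+\int_{t_1}^{t_2}\big(\ell(t,x^u,u)+\nu\big)\,dt
\end{align*}
for all $u\in\cU$ and $0\le t_1\le t_2<\tau(u)$.
\item Every $u\in\cU$ with $\tau(u)<\infty$ satisfies $\int_0^{\tau(u)}\ell(t,x^u,u)\,dt>V_*$.
\end{enumerate}
\end{cor}

The height of a barrier also has a quantitative meaning. Let $\cG$ be the set of functions $g(t,x)\ge0$, measurable in $t$ and continuous in $x$, with
\[
\|g\|:=\int_0^\infty\sup_{x\in\R^n}g(t,x)\,dt<\infty .
\]
Following \cite[Definition~2.1]{DFL}, we call the problem \emph{equi-coercive w.r.t.\ $x$} if, whenever $T_k\to\infty$, $u_k\to u$ and $\sup_kJ_{T_k}(u_k)<\infty$, a subsequence of $(x^{u_k})$ converges uniformly on compact subsets of $[0,\infty)$.

\begin{thm}[Robustness margin]\label{thm:margin}
Suppose that Assumptions \ref{A1}--\ref{A3} and the growth condition \eqref{eq:growth} hold.
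\begin{enumerate}[leftmargin=*]
\item $E(\theta)$ is the supremum of the heights of the $\theta$-barriers for the supply $\ell$, and also of the polynomial ones. The problem is pattern preserving if and only if $E(\theta)>V_*$ for all $\theta>0$.
\item We have
\begin{equation}\label{eq:margin}
\inf\{\|g\|:\ g\in\cG,\ \ell+g\text{ is not pattern preserving}\}=\inf_{\theta>0}E(\theta)-V_* .
\end{equation}
\item The problem is equi-coercive w.r.t.\ $x$ if and only if $E(\theta)=\infty$ for all $\theta>0$, that is, if and only if $\ell+g$ is pattern preserving for every $g\in\cG$.
\end{enumerate}
\end{thm}

\begin{remark}[Comparison and discussion of the hypotheses]
Theorem~3.3 of \cite{DFL} follows from Corollary~\ref{cor:simple}(A) with $W=0$, $\nu=0$, $w=0$. Its splitting hypothesis (a), its feedback hypothesis (b) and its higher integrability hypothesis~1 are not used. Condition (B) is vacuous if all solutions are global. It thus covers linear and bilinear systems, including \cite[Example~4.2]{DFL}. When (iv), (v) or (B) is used as a sufficient condition, $V_*$ can be replaced by the cost $J_\infty$ of any control.

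The lower bound in Assumption~\ref{A2} cannot be dropped, even if a coercive storage function exists. Take $x'=u$, $x_0=1$, $p=2$ and $\ell=2xu+u^2$, with storage function $x^2$. Then $J_T(u)=x^u(T)^2-1+\int_0^Tu^2\,dt$ is minimized by $u_T=-(1+T)^{-1}\mathbf 1_{(0,T)}$. These controls tend to $0$, but $J_\infty(0)=0>-\frac12=J_\infty(u_1)$.
\end{remark}

The proofs occupy the next three subsections. We begin with the construction of barriers.

\subsection{Barriers and duality}

\begin{prop}\label{prop:dual}
Fix $0<\theta\le T<\infty$ and $R>|x_0|$. Let $r$ be a normal convex integrand with $r\ge\delta\omega_\rho$ for some $\delta,\rho\in(0,\infty)$, and set
\[
M=\inf\Big\{\int_0^Tr(t,x^u,u)\,dt:\ u\in\cU_{T,R}(\theta)\Big\}.
\]
\begin{enumerate}[leftmargin=*]
\item Every $\theta$-barrier for $r$ with parameters $T,R$, of either kind, has height at most $M$.
\item Suppose that some $\bar u\in\cU$ satisfies $\tau(\bar u)>T$ and $\int_0^Tr(t,x^{\bar u},\bar u)\,dt<\infty$. Then, for every real $c<M$, there are $\theta$-barriers of both kinds with parameters $T,R$ and height $c$.
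\end{enumerate}
\end{prop}

\begin{proof}
Let $u\in\cU_{T,R}(\theta)$, and take $t\le\theta$ with $|x^u(t)|=R$. Apply \eqref{eq:diss} to $S$ on $[0,t]$ and to $-W$ on $[t,T]$. This gives
\[
c\le(S+W)(t,x^u(t))\le\int_0^Tr(s,x^u,u)\,ds .
\]
For a polynomial barrier, choose $H$ containing $x^u([0,T])$ and integrate \eqref{eq:diff}; the terms $\|\mu\|_1$ cancel. This proves Item~1.

For Item~2 we may suppose $c>0$, since otherwise $S=W=0$ suffices. Let $S(t,\xi)$ be the minimum of $c$ and the infimum of $\int_0^tr$ over solutions joining $(0,x_0)$ to $(t,\xi)$. Let $W(t,\xi)$ be the minimum of $c$ and the infimum of $\int_t^Tr$ over solutions on $[t,T]$ starting at $\xi$. Since solutions can be concatenated and $r\ge0$, both $S$ and $-W$ satisfy \eqref{eq:diss}. Moreover $S,W\ge0$, $S(0,x_0)=0$ and $W(T,\cdot)=0$. At a point of $\Sigma$, either one of $S,W$ equals $c$, or concatenation gives $S+W\ge M$. So this is a barrier of height $c$.

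It remains to construct the polynomials. Fix $c_1\in(c,M)$ and a closed ball $H\supset B_R$. Enlarging $H$ only strengthens the requirements, so we suppose that it contains $x^{\bar u}([0,T])$.

\smallskip\noindent\emph{Step 1: A Lipschitz Lagrangian.}
For an integer $j\ge1$ and $x,v\in\R^n$ define
\begin{equation}\label{eq:Lambda}
\Lambda_j(t,x,v)=\min_{y\in H,\ u\in\R^m}\big\{r(t,y,u)+j|x-y|+j|v-f(t,y,u)|\big\}.
\end{equation}
For a.a.\ $t$ the infimum is finite, as the choice $(x^{\bar u}(t),\bar u(t))$ shows. It is attained because $H$ is compact, $r(t,\cdot,\cdot)$ is lower semicontinuous, and $r\ge\delta\omega_\rho$. By \ref{F2}, along measurable $x(t),v(t)$ the minimum is measurable and is attained at a measurable pair $(y(t),u(t))$. The function $\Lambda_j$ is nonnegative and $j$-Lipschitz in each of $x$ and $v$, and
\begin{equation}\label{eq:below}
\Lambda_j(t,x,f(t,x,u))\le r(t,x,u)\qquad(x\in H,\ u\in\R^m).
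\end{equation}
There is a nonnegative $h\in L^1(0,T)$, depending on $j$, such that
\begin{equation}\label{eq:young}
j|f(t,y,u)|\le r(t,y,u)+h(t)\qquad(y\in H,\ u\in\R^m).
\end{equation}
For $p<\infty$ this follows from Young's inequality, and for $p=\infty$ we take $h=j(\alpha_H+\rho\beta_H)$. Using \eqref{eq:young} for the lower bound, and $(x^{\bar u},\bar u)$ for the upper bound, we obtain after enlarging $h$
\begin{equation}\label{eq:bounds}
j|v|-h(t)\le\Lambda_j(t,x,v)\le h(t)+j|x|+j|v| .
\end{equation}

\smallskip\noindent\emph{Step 2: Choice of $j$.}
Below, a \emph{curve} is any absolutely continuous $\R^n$-valued function. We claim that, for some $j$,
\begin{equation}\label{eq:pen}
j|x(0)-x_0|+\int_0^T\Lambda_j(t,x,x')\,dt\ge c_1\quad\text{for all curves with }\max_{[0,\theta]}|x|\ge R .
\end{equation}
Otherwise, for every $j$ take a curve $x_j$ violating \eqref{eq:pen}, and measurable minimizers $(y_j,u_j)$ in \eqref{eq:Lambda} along $(x_j,x_j')$. Then $\int_0^Tr(t,y_j,u_j)\,dt\le c_1$. Hence the $u_j$, extended by zero, are bounded in $\cU$, and a subsequence converges to some $u$. The residual in Lemma~\ref{lem:closure} is at most $c_1/j$. That lemma and \ref{F1} yield $u\in\cU_{T,R}(\theta)$ and $\int_0^Tr(t,x^u,u)\,dt\le c_1<M$, a contradiction. We fix $j$ satisfying \eqref{eq:pen} and write $\Lambda=\Lambda_j$.

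\smallskip\noindent\emph{Step 3: Two continuous value functions.}
Taking infima over curves with $x(t)=\xi$, set
\[
S_0(t,\xi)=\inf\Big\{j|x(0)-x_0|+\int_0^t\Lambda(s,x,x')\,ds\Big\},\qquad
W_0(t,\xi)=\inf\int_t^T\Lambda(s,x,x')\,ds .
\]
These functions are finite, $S_0(0,x_0)=0$, $W_0(T,\cdot)=0$, and $S_0+W_0\ge c_1$ on $\Sigma$ by \eqref{eq:pen}. By concatenation, each $\Phi\in\{S_0,-W_0\}$ satisfies
\begin{equation}\label{eq:dpp}
\Phi(t_2,x(t_2))-\Phi(t_1,x(t_1))\le\int_{t_1}^{t_2}\Lambda(s,x,x')\,ds\quad\text{for every curve and }t_1\le t_2.
\end{equation}

Both functions are $j$-Lipschitz in $\xi$. This is clear for $S_0(0,\cdot)$ and $W_0(T,\cdot)$. In the other cases, add $(1-|s-t|/\eps)_+\,z$ to a competing curve, with $\eps$ small. This moves $x(t)$ by $z$ and changes the cost by at most $j|z|(1+\eps)$.

We also have
\begin{equation}\label{eq:time}
|\Phi(t_2,\xi)-\Phi(t_1,\xi)|\le\int_{t_1}^{t_2}(h(s)+j|\xi|)\,ds\qquad(t_1\le t_2).
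\end{equation}
The bound on $\Phi(t_2,\xi)-\Phi(t_1,\xi)$ follows from \eqref{eq:dpp} for a constant curve and \eqref{eq:bounds}. For the opposite bound, let $x$ compete for $S_0(t_2,\xi)$. The Lipschitz estimate and \eqref{eq:bounds} give
\[
S_0(t_1,\xi)\le S_0(t_1,x(t_1))+j\int_{t_1}^{t_2}|x'|\,ds
\le j|x(0)-x_0|+\int_0^{t_2}\Lambda(s,x,x')\,ds+\int_{t_1}^{t_2}h\,ds .
\]
Likewise, if $x$ competes for $W_0(t_1,\xi)$, then
\[
W_0(t_2,\xi)\le W_0(t_2,x(t_2))+j\int_{t_1}^{t_2}|x'|\,ds
\le\int_{t_1}^T\Lambda(s,x,x')\,ds+\int_{t_1}^{t_2}h\,ds .
\]
Taking infima proves \eqref{eq:time}.

\smallskip\noindent\emph{Step 4: Smoothing in the state.}
Let $\Phi\in\{S_0,-W_0\}$, and let $K$ be a closed ball containing $H$ in its interior. By Step~3, $\Phi$ is continuous and $\Phi(t,\xi)=\Phi(0,\xi)+\int_0^t\psi(s,\xi)\,ds$, where $\psi$ is Borel and $|\psi(s,\xi)|\le h(s)+j|\xi|$ for a.a.\ $s$ and all $\xi$. Let $\Phi_\sigma,\psi_\sigma$ be the convolutions in $\xi$ with a smooth probability density supported in $B_\sigma$. Then
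\[
|\Phi_\sigma-\Phi|\le j\sigma,\qquad\psi_\sigma\in L^1(0,T;C^1(K)),\qquad
\Phi_\sigma(t,\cdot)=\Phi_\sigma(0,\cdot)+\int_0^t\psi_\sigma(s,\cdot)\,ds .
\]
Averaging \eqref{eq:dpp} over translates of a curve shows that $\Phi_\sigma$ satisfies \eqref{eq:dpp} with $\Lambda+j\sigma$ in place of $\Lambda$.

Almost every $t$ is a Lebesgue point of $\psi_\sigma$, as a $C^1(K)$-valued map, and of $\Lambda(\cdot,\xi,v)$ for all rational $(\xi,v)$. By the Lipschitz property of $\Lambda$, it is then a Lebesgue point for all $(\xi,v)$. At such a time we differentiate the inequality along $x(s)=\xi+(s-t)v$, with $\xi\in H$ and $v=f(t,\xi,u)$. In view of \eqref{eq:below}, this gives
\begin{equation}\label{eq:smooth}
\psi_\sigma(t,\xi)+\langle\nabla_x\Phi_\sigma(t,\xi),f(t,\xi,u)\rangle\le r(t,\xi,u)+j\sigma\qquad(\xi\in H,\ u\in\R^m).
\end{equation}

\smallskip\noindent\emph{Step 5: Polynomial approximation.}
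Polynomials in $\xi$ are dense in $C^1(K)$, and polynomials in $t$ are dense in $L^1(0,T)$. Hence polynomials in $(t,\xi)$ are dense in $L^1(0,T;C^1(K))$. Approximating $\Phi_\sigma(0,\cdot)$ and $\psi_\sigma$, and integrating in time, we obtain a polynomial $P$ with
\[
\sup_{t\in[0,T]}\|P(t,\cdot)-\Phi_\sigma(t,\cdot)\|_{C^1(K)}\le\sigma,\qquad
\|e\|_1\le\sigma,\quad\text{where }e(t)=\max_K|\partial_tP(t,\cdot)-\psi_\sigma(t,\cdot)| .
\]
By \eqref{eq:smooth} and \eqref{eq:young}, for a.a.\ $t$,
\[
\partial_tP+\langle\nabla_xP,f\rangle\le(1+\sigma)r+j\sigma+e+\sigma h\quad\text{on }H\times\R^m .
\]
Let $(P_1,e_1)$ and $(P_2,e_2)$ correspond to $S_0$ and $-W_0$, and put
\[
S=\frac{P_1-(j+1)\sigma}{1+\sigma},\qquad W=\frac{-P_2-(j+1)\sigma}{1+\sigma},\qquad\mu=j\sigma+e_1+e_2+\sigma h .
\]
Then $S$ and $-W$ satisfy \eqref{eq:diff}. Since $|P-\Phi|\le(j+1)\sigma$ on $[0,T]\times K$, we have $S(0,x_0)\le0$, $W(T,\cdot)\le0$ on $H$, and
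\[
S+W\ge\frac{c_1-4(j+1)\sigma}{1+\sigma}\quad\text{on }\Sigma .
\]
As $\sigma\to0$, this lower bound tends to $c_1>c$, while $\|\mu\|_1\to0$. Any sufficiently small $\sigma$ therefore gives the required polynomials.
\end{proof}

\begin{remark}[Removing $\mu$]
Suppose that $a,b$ are continuous and $r$ is lower semicontinuous in all variables, for $t\in[0,T]$. Then one can take $\mu=0$, with an arbitrarily small loss $\eps$ of height. Indeed, let $\mu^*\ge0$ be the least function for which $S$ and $-W$ satisfy \eqref{eq:diff} at every $t$. Since $r\ge\delta\omega_\rho$, it is a maximum over a fixed compact set of pairs $(x,u)$, so it is bounded and upper semicontinuous. Hence there is a polynomial $\nu\ge\mu^*$ on $[0,T]$ with $\int_0^T\nu\le\|\mu\|_1+\eps$. It suffices to replace $S$ by $S-\int_0^t\nu$ and $W$ by $W-\int_t^T\nu$.
\end{remark}

\subsection{Barriers and pattern preservation}

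\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i).

\emph{(i)$\Rightarrow$(iii).} Suppose $E(\theta,\rho)\le V_*$. Lemma~\ref{lem:escape} gives $u_k\to u$ with $\limsup_kJ_{T_k}(u_k)\le V_*$ and $\tau(u)<\infty$. Since $J_{T_k}(u_k)\ge V_{T_k}\to V_*$, the sequence is minimizing. But $J_\infty(u)=+\infty>V_\infty$, so (i) fails.

\emph{(iii)$\Rightarrow$(ii).} Let $u_k\to u$ be minimizing. The sequence is bounded in $\cU$, and $J_{T_k}(u_k)\to V_*$ along a subsequence. By (iii) and Lemma~\ref{lem:escape} applied to this subsequence, $\tau(u)=\infty$. For each finite $T$, Lemma~\ref{lem:cont} gives uniform convergence of the states on $[0,T]$ and
\[
J_T(u)\le\liminf_kJ_T(u_k)\le\liminf_kJ_{T_k}(u_k)=V_* .
\]
By monotone convergence, $V_\infty\le J_\infty(u)\le V_*\le V_\infty$. This proves (ii) and the last assertion of the theorem.

\emph{(iv) or (v)$\Rightarrow$(iii).} Let $c>V_*+\delta$ be the height of the barrier. By Item~1 of Proposition~\ref{prop:dual}, every $u\in\cU_{T,R}(\theta)$ with $\|u\|_p\le\rho$ satisfies $c\le J_T(u)+\delta$. Hence $E(\theta,\rho)\ge c-\delta>V_*$.

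\emph{(iii)$\Rightarrow$(iv) and (v).} Fix $\bar u$ with $J_\infty(\bar u)<\infty$. A barrier remains a barrier when the supply is increased, and $\omega_\rho$ is nonincreasing in $\rho$. We may therefore suppose $\rho\ge\|\bar u\|_p$. Choose $\delta>0$ with $V_*+2\delta<E(\theta,2\rho)$, and then $T,R$ with
\[
E_{T,R}(\theta,2\rho)\ge V_*+2\delta,\qquad V_T\ge V_*-\delta/2 .
\]
Let $u\in\cU_{T,R}(\theta)$, and suppose without loss of generality that $u=0$ after time $T$. If $\|u\|_p\le2\rho$, then $J_T(u)\ge V_*+2\delta$. Otherwise $\int_0^T\omega_\rho(u)\,dt\ge2$, while $J_T(u)\ge V_T$. In both cases
\[
J_T(u)+\delta\int_0^T\omega_\rho(u)\,dt\ge V_*+\tfrac32\delta .
\]
Item~2 of Proposition~\ref{prop:dual}, with $r=\ell+\delta\omega_\rho$, now gives barriers of both kinds of height $V_*+\frac54\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
We may suppose $V_\infty<\infty$, and we verify (iii).

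Assume (A). Fix $\theta,C>0$ and $T>\theta+C/\eps$. If $J_T(u)\le C$, there is $t_2\in[\theta,T]$ with $W(x^u(t_2))\le w$. Adding the two inequalities in (A), we get
\[
(S+W)(x^u(t_1))\le S(x_0)+w+C+\int_0^T\nu\,dt\qquad\text{for all }t_1\le\theta .
\]
By coercivity, $\max_{[0,\theta]}|x^u|<R$ for some $R>|x_0|$ independent of $u$. Thus $E_{T,R}(\theta,\rho)\ge C$ for every $\rho$. Since $C$ is arbitrary, $E\equiv\infty$.

Assume (B), and suppose $E(\theta,\rho)\le V_*$. Lemmas~\ref{lem:escape} and~\ref{lem:cont} give $u$ with $\tau(u)\le\theta$ and $J_T(u)\le V_*$ for all $T<\tau(u)$. Letting $T\uparrow\tau(u)$ contradicts (B).
\end{proof}

\subsection{Robustness and equi-coercivity}

The upper bound in \eqref{eq:margin} requires a perturbation that raises $V_*$ without raising $E(\theta)$. We obtain it by repeatedly halving their difference. A superscript $g$ refers to the cost $\ell+g$. For $g\in\cG$ this cost inherits Assumptions \ref{A2}, \ref{A3} and \eqref{eq:growth} from $\ell$, and
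\begin{equation}\label{eq:lip}
V_*\le V_*^g\le V_*+\|g\|,\qquad E(\theta)\le E^g(\theta)\le E(\theta)+\|g\| .
\end{equation}

\begin{lemma}\label{lem:half}
Assume \eqref{eq:growth}, and let $E(\theta)-V_*\le D$ with $0<D<\infty$. Then there is $g\in\cG$ with
\[
\|g\|=D/2,\qquad E^g(\theta)=E(\theta),\qquad E(\theta)-V^g_*\le D/2 .
\]
\end{lemma}

\begin{proof}
Write $E=E(\theta)$, and choose $T,R$ with $E_{T,R}(\theta,\infty)\ge E-D/2$. Lemma~\ref{lem:escape} gives $u_k\to u$ with $\limsup_kJ_k(u_k)\le E$ and $\tau(u)\le\theta$. Since $x^u$ is unbounded, there is a compact interval $I\subset[0,\tau(u))$, of length $|I|>0$, on which $|x^u|>R+2$. Let $\varphi:\R^n\to[0,1]$ be continuous, equal to $1$ on $B_R$ and to $0$ outside $B_{R+1}$. Define
\[
g(t,x)=\frac{D}{2|I|}\,\mathbf 1_I(t)\,\varphi(x),
\]
so that $\|g\|=D/2$. By Lemma~\ref{lem:cont}, $g$ vanishes along $x^{u_k}$ for large $k$. Lemma~\ref{lem:escape} for $\ell+g$, together with \eqref{eq:lip}, then gives $E^g(\theta)=E$.

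Now let $T\le T'<\tau(v)$ with $v\in\cU$. If $\max_{[0,\theta]}|x^v|\ge R$, then $J^g_{T'}(v)\ge E-D/2$. Otherwise $J^g_{T'}(v)=J_{T'}(v)+D/2\ge V_{T'}+D/2$. Taking the infimum over $v$ and letting $T'\to\infty$, we find
\[
V^g_*\ge\min\{E-D/2,\ V_*+D/2\}=E-D/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\emph{Item 1.} The first claim is Proposition~\ref{prop:dual} with $r=\ell$, after taking the supremum over $T,R$. Convergent sequences in $\cU$ are bounded, so Lemma~\ref{lem:escape} shows that $E(\theta)\le V_*$ if and only if $E(\theta,\rho)\le V_*$ for some finite $\rho$. The second claim thus follows from Theorem~\ref{thm:main}.

\emph{Item 2.} If $\|g\|<\inf_\theta E(\theta)-V_*$, then \eqref{eq:lip} gives $E^g(\theta)>V^g_*$ for all $\theta$. By Item~1, $\ell+g$ is pattern preserving. This proves ``$\ge$'' in \eqref{eq:margin}.

Conversely, fix $\theta$ with $D:=E(\theta)-V_*<\infty$. We find $g\in\cG$ with $\|g\|\le D$ for which the property fails. If $D=0$, take $g=0$. Otherwise, successive applications of Lemma~\ref{lem:half} give $g_1,g_2,\ldots\in\cG$ with $\|g_i\|=2^{-i}D$, whose partial sums $G_N$ satisfy
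\[
E^{G_N}(\theta)=E(\theta),\qquad V_*^{G_N}\ge E(\theta)-2^{-N}D .
\]
For a.a.\ $t$ the series $g=\sum_ig_i$ converges uniformly in $x$. Setting $g=0$ at the other times, we get $g\in\cG$ with $\|g\|\le D$. By \eqref{eq:lip}, applied to the cost $\ell+G_N$ and the perturbation $g-G_N$,
\[
E^g(\theta)\le E(\theta)+2^{-N}D\le V^g_*+2^{1-N}D\qquad\text{for every }N.
\]
Hence $E^g(\theta)\le V^g_*$, and $\ell+g$ is not pattern preserving.

\emph{Item 3.} Let $u_k\to u$ with $\sup_kJ_{T_k}(u_k)<\infty$. If $\tau(u)=\infty$, the states converge locally uniformly by Lemma~\ref{lem:cont}. If $\tau(u)<\infty$, no subsequence does, since its limit would be a continuous extension of $x^u$ to $[0,\infty)$. By Lemma~\ref{lem:escape}, the second case never occurs if and only if $E(\theta)=\infty$ for all $\theta$. The last equivalence follows from \eqref{eq:margin}.
\end{proof}

\section{Examples and Applications}\label{sec:ex}

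The first example uses the second storage function to handle blow-up at finite cost. The second has a finite margin, so it is beyond the reach of arguments based on equi-coercivity. The third explains why the polynomials in Definition~\ref{def:barrier} are allowed to depend on $H$.

\begin{example}[\emph{Gradient drifts of arbitrary growth}]
Let $p=2$, $\Psi\in C^2(\R^n)$, and
\[
x'=\nabla\Psi(x)+u,\qquad\ell(t,x,u)=\ell_1(t,x)+|u|^2 .
\]
Here $\ell_1\ge0$ is measurable, lower semicontinuous in $x$, and at least $\eps>0$ for $x\notin B_{R_0}$. Put
\[
S(x)=\sqrt{1+|x|^2}-2\Psi(x),\qquad W(x)=\sqrt{1+|x|^2}+2\Psi(x).
\]
Along solutions, $|u|^2\ge|x'|^2-2\langle\nabla\Psi,x'\rangle$. The derivatives of $S$ and $-W$ are therefore at most
\[
|x'|-|x'|^2+|u|^2\le\ell+\tfrac14 .
\]
Since $S+W$ is coercive, Corollary~\ref{cor:simple}(A) applies with $\nu=\frac14$ and $w=\max_{B_{R_0}}W$. The problem is pattern preserving for every $\Psi$ and every $x_0$.

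For instance, take $x'=x^5+u$ and $\ell=x^2+u^2$, which is feasible by means of $u=-x^5-x$. The uncontrolled solution from $x_0\ne0$ blows up with total cost $1/(2x_0^2)$. Hence no coercive storage function exists, and \cite[Theorem~3.3]{DFL} does not apply.\hfill$\triangle$
\end{example}

\begin{example}[\emph{A sharp threshold without equi-coercivity}]\label{ex:sphere}
Let $p=2$, $L>0$, $x_0=(L,0)$, and
\[
x_1'=|x|\,(u_1+x_2u_2),\qquad x_2'=|x|\,(1+x_2^2)\,u_3,\qquad\ell=|x|^2+|u|^2 .
\]
We show that
\begin{equation}\label{eq:sphere}
V_*=V_\infty=2\min\{L,\pi\},\qquad\min_{\theta>0}E(\theta)=2\pi .
\end{equation}

Put $\phi=\arctan x_2$, and measure lengths in the metric $\cos^2\!\phi\,dx_1^2+d\phi^2$. Thus $\phi$ is a latitude on the unit sphere and $x_1\in\R$ is an unwrapped longitude. The speed of a trajectory is at most $|x||u|\le\ell/2$, with equalities when $(u_1,u_2)$ is parallel to $(1,x_2)$ and $|u|=|x|$. So the cost is at least twice the length. Conversely, a piecewise smooth path from $x_0$ that meets the origin only at its end can be followed with speed $|x|$, in infinite time, at a cost of twice its length.

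Let $\Gamma_\eta$ be the path that climbs the meridian of $x_0$ to latitude $\frac\pi2-\eta$, follows the parallel to $x_1=0$, and descends to the origin. Its length tends to $\pi$ as $\eta\to0$, and the equatorial path has length $L$. The distance from $x_0$ to the origin is therefore at most $\min\{L,\pi\}$. Equality holds, because mapping $x$ to the point of the sphere with longitude $x_1\min\{1,\pi/L\}$ and latitude $\phi$ does not increase lengths.

If $J_T(u)\le C$ and $T>\theta$, then
\begin{equation}\label{eq:return}
|x^u(s)|^2\le C/(T-\theta)\quad\text{for some }s\in[\theta,T].
\end{equation}
Letting $T\to\infty$ gives $V_*\ge2\min\{L,\pi\}$, and the paths above give $V_\infty\le2\min\{L,\pi\}$.

Next fix $C,K>0$. Paths from $x_0$ of length at most $C/2$ that stay in $\{|x_2|\le K\}$ remain in a bounded set. Hence, for large $R$, every $u\in\cU_{T,R}(\theta)$ with $J_T(u)\le C$ reaches $|x_2|>K$ by time $\theta$. By \eqref{eq:return}, its trajectory has length at least $2\arctan K-\sqrt{C/(T-\theta)}$. Taking $C=2\pi$ and letting $T,K\to\infty$, we get $E(\theta)\ge2\pi$. On the other hand, the ascent along $\Gamma_\eta$ takes time at most $\pi/(2L)$, since $|x|\ge L$ there. So $E(\theta)\le2\pi$ for $\theta\ge\pi/(2L)$, and \eqref{eq:sphere} is proved.

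By Theorem~\ref{thm:margin}, the problem is never equi-coercive w.r.t.\ $x$. Nevertheless it is pattern preserving exactly when $L<\pi$, with margin $2(\pi-L)$. For $L=\pi$ the equatorial path is optimal and $V_T\to V_\infty$, yet the property fails.\hfill$\triangle$
\end{example}

\begin{example}[\emph{Global barriers may have to be discontinuous}]
Identify $\R^2$ with $\mathbb C$, let $p=\infty$, and consider
\[
z'=uz^2,\qquad z(0)=1,\qquad\ell=\chi_{[0,2]}(u)+e^{-t}\min\{(\operatorname{Re}z)_+,2\}.
\]
Trajectories from $z(0)=1$ with finite cost are real and nondecreasing. Hence $V_*=V_\infty=1$ and $E(\theta)\ge1+e^{-\theta}$, so the problem is pattern preserving.

For $\eta>0$, the function $z_\eta(t)=(1+i\eta-2t)^{-1}$ is a global solution with $u\equiv2$. Its real part is nonpositive for $t\ge\frac12$, so its cost is at most $2(1-e^{-1/2})<1$. Also $z_\eta(0)\to1$ and $|z_\eta(\frac12)|\to\infty$ as $\eta\to0$. If $\theta\ge\frac12$, the height $c$ of any $\theta$-barrier for $\ell$ therefore satisfies
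\[
c\le S(0,z_\eta(0))+2(1-e^{-1/2})\quad\text{for small }\eta .
\]
If $S$ is continuous at $(0,1)$, this gives $c<V_*$. Since $\ell+\delta\omega_\rho=\ell$ for $\rho\ge2$, continuity cannot be required in statement (iv) of Theorem~\ref{thm:main}, although (v) holds.\hfill$\triangle$
\end{example}

\subsection{Nonlinear Quadratic Regulators}

Let $p=2$ and $\ell(t,x,u)=\ell_1(t,x)+u^\top Qu$. Here $Q$ is symmetric positive definite, and $\ell_1$ is measurable, lower semicontinuous in $x$, and takes values in $[0,\infty]$. Condition \eqref{eq:growth} holds. For such problems, \cite[Proposition~4.3]{DFL} gives weak subsequential convergence of optimal controls when a coercive storage function exists. We obtain strong convergence, and show that an autonomous scalar regulator with state cost bounded away from zero at infinity needs no growth or dissipativity assumption on its dynamics.

\begin{prop}\label{prop:qr}
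Let $\ell$ be as above, and let Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}[leftmargin=*]
\item Suppose that the problem is pattern preserving. Then $V_T\to V_\infty$. If $T_k\to\infty$, $u_k=0$ after time $T_k$, and $J_{T_k}(u_k)-V_{T_k}\to0$, then a subsequence of $(u_k)$ converges strongly in $L^2$ to an infinite-horizon optimal control.
\item The problem is pattern preserving if $n=1$, the data $a,b,\ell_1$ do not depend on $t$, and $\liminf_{|x|\to\infty}\ell_1(x)>0$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Item 1.} Such sequences exist, and they are bounded in $L^2$. Along a subsequence $u_k\to u$. By Theorem~\ref{thm:main}, $J_\infty(u)=V_*=V_\infty$ and the states converge locally uniformly. Fatou's lemma gives
\[
\liminf_k\int_0^{T_k}\ell_1(t,x^{u_k})\,dt\ge\int_0^\infty\ell_1(t,x^u)\,dt .
\]
Since $J_{T_k}(u_k)\to J_\infty(u)$, it follows that $\limsup_k\int_0^\infty u_k^\top Qu_k\,dt\le\int_0^\infty u^\top Qu\,dt$. Together with weak convergence, this implies strong convergence.

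\emph{Item 2.} Choose $L>|x_0|$ and $\eps>0$ with $\ell_1\ge\eps$ for $|x|\ge L$. Since $a,b$ are locally bounded, there is $\kappa\in(0,1]$ with $\kappa|f|\le\ell$ whenever $L\le|x|\le L+1$. Put $D=(V_*+1)/\eps$, and take $T>\theta+D$. We claim that
\[
J_T(u)\ge V_{T-D}+\kappa\qquad\text{for all }u\in\cU_{T,L+1}(\theta).
\]
This is clear if $J_T(u)>V_*+1$. Otherwise, take $t\le\theta$ with $|x^u(t)|=L+1$. The component of $\{s\in[0,T]:|x^u(s)|>L\}$ containing $t$ has length at most $D$. It is therefore an interval $(t_1,t_2)$ with $t_2<T$, and $x^u(t_1)=x^u(t_2)$ because $n=1$. The cost on this interval is at least $\kappa$. Since the problem is autonomous, deleting the interval leaves a trajectory from $x_0$ of duration at least $T-D$ and cost at most $J_T(u)-\kappa$. This proves the claim.

Letting $T\to\infty$, we get $E(\theta)\ge V_*+\kappa$ for all $\theta$, and Theorem~\ref{thm:margin} applies.
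\end{proof}

Example~\ref{ex:sphere} with $L\ge\pi$ shows that Item~2 fails for $n=2$.

\section{Conclusions}\label{sec:concl}

For feasible control-affine problems with a normal convex running cost and an integrable lower bound, pattern preservation is equivalent to a separation condition on pairs of storage functions. On bounded sets of states these can be chosen polynomial. Under a growth condition in the control, the best separation determines the robustness margin of the property, and equi-coercivity is the case of an infinite margin.

The characterization involves all times $\theta$ and all balls $H$, so it is not by itself a finite test. A natural next question is for which autonomous problems a single time-independent pair, as in Corollary~\ref{cor:simple}(A), is necessary for an infinite margin.

\end{document}
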